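# Finding the Strongest Associations in Subquadratic Time Against a Bounded Background

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximal information coefficient (MIC) was designed to pick out the strongest associations, of any shape, among $p$ variables. Doing so has meant scoring every pair. We give a randomized algorithm that lists the top pairs by MIC, up to any fixed additive error, in expected time $O(p^{2-\delta})$. It assumes $n$ independent samples with $\mathrm{polylog}(p)\le n\le p^\delta$, and that all but a polynomially small fraction of the pairs have bounded $\chi^2$ dependence. The exponent stays fixed as the grids, and hence the complexity of the relationships sought, grow with $n$. Under the Orthogonal Vectors Conjecture, the $\chi^2$ bound cannot be replaced by a constant bound on mutual information, however small.

## 1 Overview

Reshef et al. [1] introduced MIC to find a few strong relationships of unknown type among very many pairs of variables. The other pairs are usually not independent, and separating strong relationships from numerous weaker ones is the purpose of equitability [2]. We ask whether this search can avoid examining every pair.

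Our results are as follows.

- We give an algorithm that always returns the top pairs by MIC up to a fixed additive error. Its expected time is $O(p^{2-\delta})$ on independent samples, when $\mathrm{polylog}(p)\le n\le p^\delta$ and all but $p^{2-\gamma}$ pairs have bounded $\chi^2$ dependence. (Theorem 1)
- Under the same assumptions, we obtain this guarantee for the non-linearity score $\mathrm{MIC}-\rho^2$ of [1], and for binned estimates of $R^2$ and of Chatterjee's coefficient. (Theorem 1)
- Assuming the Orthogonal Vectors Conjecture, we prove two limits:
  - No fixed $\delta>0$ works for all bounds on $\chi^2$, even when all but $p$ pairs have mutual information below an arbitrarily small constant. (Theorem 2)
  - Finding a nearly noiseless functional relationship takes essentially quadratic time if the background is only known to have small $R^2$, whatever statistic is used. (Theorem 3)

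The results are asymptotic. The algorithm uses fast rectangular matrix multiplication, and its $\delta$ for MIC is very small.

Earlier accelerations of MIC reduce the cost per pair [3, 4]. Subquadratic search is known for linear correlation, through hashing [5] and through Valiant's algorithm and its successors [6, 7, 8]. Alman and Zhang [9] allow a general planted dependence over a fixed alphabet, with the other pairs independent.

These methods can be applied to non-linear scores by lifting subspaces to vectors, as in [10]. With $K$ bins, however, the lifted correlation is $R^2/\sqrt K$. A constant gap in $R^2$ then yields a saving of only $p^{O(1/\log K)}$, which is subpolynomial when $K$ grows. We know of no earlier algorithm with a fixed polynomial saving for growing grids and a dependent background.

Two ideas remove this loss. First, bounded $\chi^2$ dependence forces even high entrywise powers of suitable score matrices to be close to low rank on most entries. Second, the remaining entries can be located by comparing the approximation of each power with the square of the previous approximation.

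Several tools are borrowed. Powering, grouping and multiplying matrices is Valiant's scheme [6]. Recursive compression of tensor powers appears in [11], with oblivious sketches, and low-rank approximation by sampling goes back to [12]. Rounding grids to equipartitions follows [1, 3]. Our block argument is close to one of Blum and Hu [13]. The lower bounds use the distributed PCP method [14, 15].

## 2 Main definitions

### 2.1 The scores

The data consist of $n$ samples of $p$ real variables, with no ties within a variable. We give $[n]$ the uniform measure and use it for entropies and for the inner product of $L^2([n])$. Logarithms are to base 2.

Fix $0<\alpha<1$ and let $B=n^\alpha$. The default in [1] is $\alpha=0.6$. For $2\le k<\sqrt B$, let $\ell_k$ be the largest integer with $k\ell_k<B$. For variables $a,b$, put

$$M_k(a,b)=\max\frac{I(\mathcal P;\mathcal Q)}{\log k},\qquad \mathrm{MIC}(a,b)=\max_k\max\{M_k(a,b),M_k(b,a)\}.$$

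Here $\mathcal P$ divides the ranks of $a$ into at most $\ell_k$ intervals (columns), and $\mathcal Q$ divides those of $b$ into at most $k$ intervals (rows). This is the exact MIC of [1, Definition 2.3].

Let $K$ be the least power of two that is at least $B\log n$. A *resolution* is a power of two $m\le K$. At resolution $m$, sample $i$ lies in *bin* $a_m(i)=\lceil m\cdot\mathrm{rank}_a(i)/n\rceil$ of variable $a$. Bins at different resolutions are nested. Their masses do not depend on $a$ and lie in $[1/(2m),2/m]$. Let $P_{a,m}$ be the orthogonal projection that averages a function over each bin.

Let $u_b$ be variable $b$, centered and scaled to unit norm, so that the Pearson correlation is $\rho(a,b)=\langle u_a,u_b\rangle$. Let $v_{b,j}$ be the centered indicator of $\{\mathrm{rank}_b\le j\}$. Define

$$\hat R^2(a,b)=\|P_{a,K}u_b\|^2,\qquad \hat\xi(a,b)=\frac{\sum_j\|P_{a,K}v_{b,j}\|^2}{\sum_j\|v_{b,j}\|^2}.$$

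These are binned estimates of the correlation ratio $\mathrm{Var}(\mathbb E[Y|X])/\mathrm{Var}(Y)$ and of the coefficient of [16, 17]. For an unordered pair we use the larger of the two directions.

**Definition 2.1.** An *$\varepsilon$-top list* for a score is a set of pairs such that no omitted pair outscores a listed pair by more than $\varepsilon$.

### 2.2 Bounded backgrounds

**Definition 2.2.** A distribution on $\mathbb R^p$ with continuous marginals has a *$(C,\gamma)$-bounded background* if all but $p^{2-\gamma}$ pairs of coordinates have a copula density $c$ with $\int c^2\le C$.

The quantity $\int c^2-1$ is the $\chi^2$ divergence from independence. Bounding it requires no smoothness. For example, if $Y=f(X)+E$ with $f$ measurable, $|f|\le1$, and $E$ an independent Gaussian of variance $v$, then Jensen's inequality gives $\int c^2\le e^{4/v}$. The exceptional pairs are unrestricted, and the algorithm is not told which they are.

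**Theorem 1.** *Fix $\alpha,\varepsilon\in(0,1)$, $C\ge1$ and $\gamma\in(0,1]$. There are $\delta>0$ and a randomized algorithm with the following properties. Suppose that $(\log p)^{2/(1-\alpha)}\le n\le p^\delta$ and $1\le N\le\min\{p^{2-\gamma},\binom p2\}$.*

1. *The algorithm always returns an $\varepsilon$-top list of $N$ pairs for MIC.*
2. *On independent samples from a distribution with a $(C,\gamma)$-bounded background, its expected running time is $O(p^{2-\delta})$.*

*The same holds for $\mathrm{MIC}-\rho^2$, $\hat R^2$ and $\hat\xi$. For the last two scores one can take $\delta=c\varepsilon$, where $c>0$ depends only on $\alpha,C,\gamma$.*

Running times count arithmetic operations. Constants may depend on the fixed parameters. We assume throughout that $p$, and hence $n$, is large, since bounded cases can be solved exhaustively.

## 3 The search algorithm

### 3.1 Compressible matrices

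Products and powers of $p\times p$ score matrices are entrywise. A *factorization of width $r$* expresses such a matrix as an ordinary matrix product $UV^{\mathsf T}$, where $U,V$ have $r$ columns. Widths add under sums and multiply under entrywise products. The new factorization takes time $O(p)$ times its width to form.

**Definition 3.1.** A matrix $A\in[0,1]^{p\times p}$ derived from the data is *$e$-compressible*, where $e\ge1$, if the following hold.

1. A factorization of $A$ of width at most $n^e$ can be computed in time $O(pn^e)$.
2. Let $p^{-1/e}\le\eta\le1/2$ and let $1\le t\le\log(1/\eta)$ be an integer. A randomized procedure computes, in time $O(p(n/\eta)^e)$, a factorization of width at most $\eta^{-e}$ of a matrix $L$ with
$$\Pr\big[\,|L(a,b)-A(a,b)^t|>\eta\,\big]\le\eta .$$
The probability is over the procedure and a uniform ordered pair $(a,b)$.

We call $L$ an *$\eta$-approximation* to $A^t$. We call $A$ *compressible* if $e$ can be taken constant.

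### 3.2 The core of the algorithm: locating the large entries

An $\eta$-approximation may be wrong on exactly the entries we want. But the first power is known exactly, so an entry that is badly approximated at a high power must show an inconsistency between some power and its square. Algorithm 1 searches for all such inconsistencies at once.

**Algorithm 1** Sieve$(A,\sigma,\kappa)$

**Require:** $A$ is $e$-compressible and $\sigma,\kappa\in(0,1]$
**Require:** $n\le1/\eta$ and $\sigma\ge2\sqrt\eta$, where $\eta=p^{-1/(50e)}$
**Ensure:** The output contains every $(a,b)$ with $A(a,b)\ge\sigma$

1. Let $T$ be the largest power of two with $(2/\sigma)^T\le\eta^{-1/2}$. Put $\theta=\sigma^T/(2T^2)$.
2. Put $L_1=A$. For $t=2,4,\dots,T$, compute an $\eta$-approximation $L_t$ to $A^t$.
3. Form a factorization of
$$\Phi=\Big(\frac{2L_T}{\sigma^T}\Big)^2+\sum_{t=1,2,4,\dots,T/2}\Big(\frac{L_t^2-L_{2t}}{\theta}\Big)^2 .$$
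4. Split the variables into $\lceil p/g\rceil$ groups of size at most $g=\lceil\eta^{-\kappa/8}\rceil$. Sum $\Phi$ over each ordered pair of groups.
5. Return all $(a,b)$ whose pair of groups has sum at least 1.

**Proposition 3.2.** *Sieve returns every pair with $A(a,b)\ge\sigma$, whatever the matrices $L_2,\dots,L_T$ are. Suppose that $0\le\tau\le\sigma(\sigma/2)^\kappa$ and that $N_\tau$ entries of $A$ exceed $\tau$. With $\delta_0=\kappa/(200e)$, the expected time and output size are*

$$O\big(p^{2-\delta_0}\log^2p+p^{\delta_0}N_\tau\big).$$

*Proof.* Fix an entry with $\Phi<1$, and let $d_t=|L_t-A^t|$ there. We have $d_1=0$ and

$$d_{2t}\le\theta+d_t(2+d_t).$$

Since $\theta T^2\le1/2$, induction gives $d_t\le\theta t^2$. Hence $A^T\le|L_T|+d_T<\sigma^T$. So every entry with $A\ge\sigma$ has $\Phi\ge1$. It is returned because $\Phi$ is nonnegative.

Call an entry *quiet* if $A\le\tau$ and every $d_t\le\eta$ there. The choice of $T$ gives

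$$T\le\log(1/\eta),\qquad \sigma^{2T}\ge\eta,\qquad (\tau/\sigma)^{2T}\le(\sigma/2)^{2T\kappa}<\eta^{\kappa/2}.$$

At a quiet entry $|L_t^2-L_{2t}|\le4\eta$, and therefore

$$\Phi\le8\eta^{\kappa/2}+8\eta+64T^5\eta<g^{-2}.$$

Each returned pair of groups thus contains an entry that is not quiet. The expected output size is at most $g^2(N_\tau+\eta p^2\log T)$. This is within the stated bound, as $g^2=\Theta(p^{\delta_0})$.

Each $L_t$ has width at most $p^{0.02}$, so $\Phi$ has width at most $p^{0.09}$. Steps 1–3 take time $O(p^{1.1})$. For Step 4, sum the rows of each factor within groups and multiply the results. Coppersmith [18] multiplies a $q\times q^{0.17}$ matrix by a $q^{0.17}\times q$ matrix in $O(q^2\log^2q)$ operations. Take $q=\lceil p/g\rceil$. □

### 3.3 The complete algorithm

Put $\varepsilon_1=\varepsilon/5$ and $\kappa=\min\{\varepsilon_1/2,\gamma\}$, and let $k_0$ be a large constant. We replace each $M_k$ by a matrix $A_k$ within $\varepsilon_1$ of it.

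For $k\le k_0$, the matrix $A_k$ is constructed in Proposition 4.9. For $k>k_0$, let $m$ and $m'$ be the largest powers of two not exceeding $k$ and $\ell_k$, and put

$$A_k(a,b)=\frac{I(a_{m'};b_m)}{\log k},\qquad \Gamma_k(a,b)=\frac{\operatorname{tr}(P_{a,m'}P_{b,m})}{m},\qquad \sigma_k=m^{\varepsilon_1-1}.$$

The *proxy* of a pair is the maximum of $A_k$ over all $k$ and both directions.

**Algorithm 2** TopPairs$(N)$

**Ensure:** The output is an $\varepsilon$-top list for MIC

1. For each $k>k_0$, collect the output of Sieve$(\Gamma_k,\sigma_k,\kappa)$.
2. Collect $\lceil p^{2-\gamma/2}\rceil$ distinct uniformly random pairs. Let $\tau$ be the $N$-th largest proxy among these random pairs.
3. If $\tau+\varepsilon_1\le1$, collect the output of Sieve$(A_k,\tau+\varepsilon_1,\kappa)$ for each $k\le k_0$.
4. Among the collected unordered pairs of distinct variables, return the $N$ with the largest proxies.

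## 4 Proofs about the search algorithm

### 4.1 Preliminaries

For an operator, $\|\cdot\|$ is the operator norm and $\|\cdot\|_s$ is the $\ell_s$ norm of the singular values. Both are multiplicative under tensor products, and $\|UXV\|_s\le\|U\|\|X\|_s\|V\|$. For even $s$ we have $\|X\|_s^s=\operatorname{tr}\big((XX^{\mathsf T})^{s/2}\big)$, so $\|X\|_s$ is monotone in the entries of a nonnegative matrix.

Let $h$ denote binary entropy. Replacing a partition $\mathcal Q$ by $\mathcal Q'$ lowers a mutual information by at most $H(\mathcal Q|\mathcal Q')$. The first lemma bounds this loss.

**Lemma 4.1.** *Let $\mathcal Q$ divide the ranks of $b$ into at most $k$ intervals. Then $H(\mathcal Q|b_m)\le2k/m$. If $2k/m\le\theta\le1/2$, there is a partition $\mathcal Q'$ into at most $k$ intervals of whole bins with $H(\mathcal Q|\mathcal Q')\le h(\theta)+\theta$.*

*Proof.* A bin with $c$ cuts of $\mathcal Q$ inside it contributes at most $(2/m)\log(1+c)\le2c/m$. Summing gives the first claim.

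Let $\mathcal Q'$ assign each bin to the interval containing its last rank. Let $Z$ indicate that the bin has a cut inside it, so that $\Pr[Z=1]\le\theta$. If $Z=0$, the labels $\mathcal Q$ and $\mathcal Q'$ agree. If $Z=1$, the label $\mathcal Q'$ determines the bin, because that interval begins there. Hence $H(\mathcal Q|\mathcal Q')\le H(Z)+H(\mathcal Q|b_m)$. □

The second lemma turns the existence of a low-rank approximation into an algorithm.

**Lemma 4.2.** *Let $F:\mathcal X\times\mathcal Y\to[0,1]$ be defined on a product of finite probability spaces. Suppose that a matrix of rank at most $D$ approximates $F$ with mean squared error at most $\lambda$, where $0<\lambda\le1\le D$. Put $R=\lceil36D^4/\lambda^5\rceil$ and draw $x_1,\dots,x_R,y_1,\dots,y_R$ independently. From the values $F(x_i,y_j)$ one can compute, in $O(R^3)$ operations, a matrix $W$ such that*

$$L(x,y)=\sum_{i,j}F(x,y_j)\,W_{ji}\,F(x_i,y)$$

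*has expected mean squared error at most $4\lambda$.*

*Proof.* Draw a fresh pair $x_0,y_0$, and let $Z_{ij}=F(x_i,y_j)/(R+1)$ for $0\le i,j\le R$. Put $\omega=\lambda/D$ and $G(Z)=Z^{\mathsf T}(ZZ^{\mathsf T}+\omega I)^{-1}$. If $z_1\ge z_2\ge\cdots$ are the singular values of $Z$, then

$$\|Z-ZG(Z)Z\|_2^2=\sum_i\frac{z_i^2\omega^2}{(z_i^2+\omega)^2}\le\frac{D\omega}4+\sum_{i>D}z_i^2 .$$

The last sum has expectation at most $\lambda$, by restricting the given approximation to the sample. Rows and columns are separately exchangeable, so

$$\mathbb E\big(F(x_0,y_0)-(R+1)Z_{0\cdot}G(Z)Z_{\cdot0}\big)^2\le5\lambda/4 .$$

Let $Z'$ be $Z$ with row 0 and column 0 set to zero. Both matrices have norm at most 1, and $\|Z-Z'\|^2\le2/(R+1)$. The resolvent identity gives

$$\|G(Z)-G(Z')\|\le3\omega^{-2}\|Z-Z'\|\le\sqrt{\lambda/2}.$$

The vectors $Z_{0\cdot}$ and $Z_{\cdot0}$ have length at most $(R+1)^{-1/2}$. Replacing $G(Z)$ by $G(Z')$ therefore gives mean squared error at most $2(5\lambda/4)+2(\lambda/2)\le4\lambda$.

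Row 0 and column 0 of $G(Z')$ vanish, and $G(Z')$ does not depend on $x_0,y_0$. Take $W=G(Z')/(R+1)$. □

### 4.2 A bounded background makes the data tame

Fix an even integer $s>4\alpha/(1-\alpha)$, and put $C_0=72(\sqrt C+1)$.

**Definition 4.3.** The data are *tame* if all but $p^{2-\gamma}$ pairs $\{a,b\}$ satisfy

$$\|P_{a,K}P_{b,K}\|_s\le C_0,\qquad \|P_{a,m}P_{b,m'}\|_2\le C_0\ \text{ for all resolutions with }mm'\le K.$$

A family $(P_a)$ of $p$ orthogonal projections on $L^2([n])$ is *tame* if $\|P_aP_b\|_s\le C_0$ for all but $3p^{2-\gamma}$ ordered pairs.

For tame data, the family $(P_{a,m})_a$ is tame at every resolution, because the bins are nested. The exponent $s$ is needed because sampling noise can make $\|P_{a,K}P_{b,K}\|_2$ unbounded when $K\gg\sqrt n$.

**Proposition 4.4.** *Under the assumptions of Theorem 1(2), the data are tame with probability at least $1-1/p$.*

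*Proof.* We may take the marginals to be uniform on $[0,1]$. The lower bound on $n$ gives

$$K(\log p)/n\le n^{-(1-\alpha)/2+o(1)}.\tag{1}$$

Fix a pair with $\int c^2\le C$ and resolutions $m,m'$, and put $\bar m=\max\{m,m'\}$. Divide the unit square into $m\times m'$ equal cells. Let $S$ and $\hat S$ be $\sqrt{mm'}$ times the matrices of true and empirical cell probabilities. Jensen's inequality gives $\|S\|_2\le\sqrt C$.

The matrix $\hat S$ is an average of $n$ independent matrices $Z=\sqrt{mm'}\,e_xe_y^{\mathsf T}$. They satisfy $\|Z\|\le\bar m$, $\mathbb EZZ^{\mathsf T}=m'I$ and $\mathbb EZ^{\mathsf T}Z=mI$. The matrix Bernstein inequality [19, Theorem 1.6] gives, for $u\le1$,

$$\Pr[\|\hat S-S\|>u]\le(m+m')\exp\big(-nu^2/(4\bar m)\big).$$

Take $u=5\sqrt{\bar m(\log p)/n}$. With probability at least $1-p^{-2}$, we have $\|\hat S-S\|\le u$ for all such pairs and resolutions. Then, for $r\ge2$,

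$$\|\hat S\|_r\le\sqrt C+\min\{m,m'\}^{1/r}u.$$

By (1), the last term is $o(1)$ when $r=s$ and $m=m'=K$. It is also $o(1)$ when $r=2$ and $mm'\le K$.

It remains to pass from fixed intervals to bins of ranks. By (1) and the Chernoff bound, with probability at least $1-p^{-2}$, each of the $m$ equal intervals holds between $n/(2m)$ and $2n/m$ samples, for every variable and resolution. Each bin then shares samples with at most six intervals, and conversely. The corresponding incidence matrices $U$ and $V$ for our two variables thus have norm at most 6.

The nonzero singular values of $P_{a,m}P_{b,m'}$ are those of $(q_{xy}/\sqrt{q_{x\cdot}q_{\cdot y}})$, where $q$ is the joint distribution of the bins. This matrix is entrywise at most $2U\hat SV^{\mathsf T}$. For even $r$, its $r$-norm is therefore at most $72\|\hat S\|_r$. □

### 4.3 Tame data give compressible matrices

The next lemma is the reason that the number of bins does not affect the exponent: its rank bound does not involve the ranks of the projections.

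**Lemma 4.5.** *Let $(P_a)$ be tame, and put $E_a=P_a^{\otimes t}$. If $6p^{-\gamma}\le\lambda^2\le1$ with $\lambda>0$, there is an orthogonal projection $\Pi$ on $L^2([n]^t)$, of rank at most $D=(2C_0^t/\lambda^2)^s$, such that for every $y$,*

$$\frac1p\sum_a\|E_a(y-\Pi y)\|^2\le\lambda\|y\|^2 .$$

*Proof.* Let $\bar E=p^{-1}\sum_aE_a$. Write $\bar E^2=p^{-2}\sum_{a,b}E_aE_b=X+Y$, where $X$ collects the terms with $\|P_aP_b\|_s\le C_0$. Then $\|X\|_s\le C_0^t$. Every $E_aE_b$ has operator norm at most 1, so $\|Y\|\le3p^{-\gamma}\le\lambda^2/2$.

If $\bar E$ has $r$ eigenvalues above $\lambda$, then $X$ has at least $r$ singular values above $\lambda^2/2$. Hence $r\le D$. Let $\Pi$ project onto the corresponding eigenvectors of $\bar E$. For $z=y-\Pi y$, the average in the statement equals $\langle z,\bar Ez\rangle\le\lambda\|y\|^2$. □

The algorithm never computes $\Pi$, since Lemma 4.2 needs only its existence. Below, $t\le\log(1/\eta)$ and $\lambda$ is at least a constant power of $\eta$. Thus $D\le\eta^{-O(1)}$, and the condition on $\lambda$ holds once the constant $e$ in Definition 3.1 is large enough.

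**Lemma 4.6.** *Let $(P_a)$ be tame, and let each $V_b$ be positive semidefinite with trace 1. If each of these operators is computable in time $n^{O(1)}$, then $A(a,b)=\operatorname{tr}(P_aV_b)$ is compressible.*

*Proof.* The entries lie in $[0,1]$, and the trace gives a factorization of width $n^2$.

Apply Lemma 4.5 with $\lambda=\eta^3/16$. We have $A(a,b)^t=\operatorname{tr}(E_aV_b^{\otimes t})$. Compare this with $\operatorname{tr}(\Pi E_a\Pi V_b^{\otimes t})$, which has rank at most $D^2$ as a matrix in $(a,b)$. For a unit vector $y$,

$$\big|\|E_ay\|^2-\|E_a\Pi y\|^2\big|\le2\|E_a(y-\Pi y)\|.$$

The operator $V_b^{\otimes t}$ is a convex combination of rank-one projections, so the two matrices differ by at most $4\lambda$ in mean square.

Lemma 4.2, applied to $F=A^t$, gives a matrix of width $\eta^{-O(1)}$ with expected mean squared error at most $\eta^3$. By Markov's inequality it is an $\eta$-approximation. Its factors require $p\eta^{-O(1)}$ entries of $A$, each computable in time $n^{O(1)}$. □

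For tame data, this covers $\hat R^2$, $\hat\xi$ and every $\Gamma_k$, with $e$ depending only on $\alpha,C,\gamma$. It also covers $\rho^2$, since any family of rank-one projections is tame. To handle entropy we need higher moments.

**Lemma 4.7.** *Suppose the data are tame. Fix constants $d,w\ge1$ and a resolution $m$. Let $\mu$ be a distribution on $[m]^d$ whose marginals are at most $w$ times the bin masses. Given $y_{b,j}:[n]\to[0,1]$, let $\bar y_{b,j}(a,x)$ be its mean on bin $x$ of $a$. If $\mu$ and each $y_{b,j}$ are computable in time $n^{O(1)}$, then*

$$A(a,b)=\mathbb E_{x\sim\mu}\prod_{j=1}^d\bar y_{b,j}(a,x_j)$$

*is compressible.*

*Proof.* Expanding the means as sums over samples gives a factorization of width $n^d$.

For $z\in[m]^t$, put $F_j((a,z),b)=\prod_{i\le t}\bar y_{b,j}(a,z_i)$. This is the value of $E_ay_{b,j}^{\otimes t}$ on the product bin $z$, where $E_a=P_{a,m}^{\otimes t}$. Let $a,b$ be uniform, and give $z$ the product of the bin masses. By Lemma 4.5, the values of $E_a\Pi y_{b,j}^{\otimes t}$ approximate $F_j$ with rank at most $D$ and mean squared error at most $\lambda$. Lemma 4.2 then gives a factorized $L_j$ with expected mean squared error at most $4\lambda$.

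Take $t$ independent draws from $\mu$, and let $z^j\in[m]^t$ list their $j$-th coordinates. Then

$$A(a,b)^t=\mathbb E\prod_jF_j((a,z^j),b),$$

and the law of each $z^j$ is at most $w^t$ times the product mass. Draw $S=\lceil8/\eta^3\rceil$ independent copies of $(z^1,\dots,z^d)$. Let $L(a,b)$ be the average of $\prod_jL_j((a,z^j),b)$ over these copies.

By Chebyshev's inequality, the corresponding average of $\prod_jF_j$ is within $\eta/2$ of $A^t$, except with probability $\eta/2$. Put $\zeta=\eta/2^{d+1}$. The probability that any of the $Sd$ values of the $L_j$ errs by more than $\zeta$ is at most $4Sdw^t\lambda/\zeta^2$. This is at most $\eta/2$ when $\lambda$ is a suitable constant power of $\eta$. If none errs, each product changes by at most $(1+\zeta)^d-1\le\eta/2$.

Thus $L$ is an $\eta$-approximation. It has width $\eta^{-O(1)}$ and is computed in time $p(n/\eta)^{O(1)}$. □

**Lemma 4.8.** *Let $X_1,\dots,X_J$ be compressible, with $J$ constant, and let $|c_j|\le1$. If $A=c_0+\sum_jc_jX_j$ has entries in $[0,1]$, then it is compressible.*

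*Proof.* The exact factorization is immediate. Expand $A^t$ into $(J+1)^t$ terms $c\prod_jX_j^{t_j}$ with $|c|\le1$. Replace each positive power of an $X_j$ by an $\eta'$-approximation, where

$$\eta'=\eta\,2^{-J}(J+1)^{-t}\ge\eta^{O(1)}.$$

At a random entry, all $Jt$ approximations are accurate except with probability $Jt\eta'\le\eta$. In that case the total error is at most $(J+1)^t2^J\eta'=\eta$. The width is $\eta^{-O(1)}$. □

### 4.4 Grids with few rows can be scored locally

The optimal grid depends on all the data, and its columns compete for a common budget. Its score can nevertheless be estimated from a constant number of samples.

**Proposition 4.9.** *For constant $k$ and large $n$, there is a matrix $A_k$ with entries in $[0,1]$, each computable in time $n^{O(1)}$, such that $|A_k-M_k|\le\varepsilon_1$ on all data. On tame data $A_k$ is compressible.*

*Proof.* Write $\ell=\ell_k$ and $\Lambda=2\log k$. Fix a small $\zeta>0$, and choose $\theta\le1/2$ with $h(\theta)+\theta\le\zeta$. Let $m,m',w$ be the least powers of two with

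$$m\ge2k/\theta,\qquad m'\ge2\ell/\theta,\qquad w\ge4\Lambda/(\theta\zeta).$$

Then $m,w$ are constants, and $w\le m'\le K$ for large $n$. By Lemma 4.1, at a cost of $\zeta$ we may restrict $\mathcal Q$ to the constantly many partitions made of bins of $b_m$.

Group the bins of $a_{m'}$ into *blocks* of $w$ consecutive bins. There are $G=m'/w\le\zeta\ell/\Lambda\le\ell/2$ blocks. Call $\mathcal P$ *aligned* if each column is an interval of bins within one block.

*Replacing the budget by a price.* Let $H^*(\mathcal Q)$ be the minimum of $H(\mathcal Q|\mathcal P)$ over all partitions with at most $\ell$ columns. For $0\le\lambda\le\Lambda$, put

$$\Psi(\mathcal Q,\lambda)=\min_{\mathcal P\text{ aligned}}\big\{H(\mathcal Q|\mathcal P)+\lambda(|\mathcal P|/\ell-1)\big\}.$$

We claim that

$$H^*(\mathcal Q)-\Lambda w/\ell\le\max_\lambda\Psi(\mathcal Q,\lambda)\le H^*(\mathcal Q)+2\zeta.\tag{2}$$

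For the upper bound, round an optimal partition using Lemma 4.1 and add the block boundaries. The conditional entropy rises by at most $\zeta$, and there are at most $\ell+G$ columns.

For the lower bound, note that at $\lambda=\Lambda$ the partition into blocks has objective at most $\log k-\Lambda/2=0$. Every minimizer at $\Lambda$ thus has at most $\ell$ columns. Let $\lambda^*$ be the least price at which some minimizer has at most $\ell$ columns. It exists because there are finitely many partitions. If $\lambda^*=0$, then $\Psi(\mathcal Q,0)\ge H^*(\mathcal Q)$.

If $\lambda^*>0$, continuity gives a second minimizer at $\lambda^*$ with more than $\ell$ columns. The objective is additive over blocks, so we can pass between the two minimizers one block at a time, through minimizers. One of these has $\ell-w<|\mathcal P|\le\ell$. This proves (2).

Since $|\mathcal P|/\ell\le4/\theta$, the function $\Psi$ is $(4/\theta)$-Lipschitz in $\lambda$. We may therefore restrict $\lambda$ to a net of constant size, and obtain

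$$M_k\log k=\max_{\mathcal Q}\min_\lambda\{H(\mathcal Q)-\Psi(\mathcal Q,\lambda)\}+O(\zeta)+o(1).\tag{3}$$

The implied constant is absolute, the errors are uniform in the data, and $H(\mathcal Q)$ does not depend on the data.

*Sampling blocks.* Let $\pi_x$ be the distribution of $b_m$ on bin $x$ of $a_{m'}$. These bins have mass $(1+o(1))/m'$. Up to $o(1)$, therefore, $\Psi(\mathcal Q,\lambda)$ is the average over blocks of

$$\varphi_{\mathcal Q,\lambda}(\pi_1,\dots,\pi_w)=\min_{\mathcal J}\Big\{\sum_{J\in\mathcal J}\frac{|J|}wH_{\mathcal Q}\Big(\frac1{|J|}\sum_{x\in J}\pi_x\Big)+\lambda\Big(\frac{G|\mathcal J|}\ell-1\Big)\Big\}.$$

Here $\mathcal J$ ranges over interval partitions of $[w]$, and $H_{\mathcal Q}$ is the entropy after merging labels according to $\mathcal Q$. These functions have a bound and a modulus of continuity independent of $n$.

Draw $u$ blocks independently and uniformly. From each of their bins draw $v$ samples with replacement, and read their labels $b_m$. Substitute the empirical distributions into $\varphi_{\mathcal Q,\lambda}$ and average over the $u$ blocks. For large constants $u,v$, the expected maximum error over the constantly many $(\mathcal Q,\lambda)$ is at most $\zeta+o(1)$.

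Substitute these estimates into the max–min in (3), divide by $\log k$, and clip to $[0,1]$. This defines a function $f$ of the $d=uvw$ labels read. Let $A_k(a,b)$ be its expectation. For small enough $\zeta$ we have $|A_k-M_k|\le\varepsilon_1$.

Finally,

$$A_k(a,b)=\sum_{(i_1,\dots,i_d)\in[m]^d}f(i_1,\dots,i_d)\ \mathbb E\prod_{j=1}^d\pi_{x_j}(i_j),$$

where $x_j$ is the bin used for the $j$-th draw. This sum is computable in time $n^{O(1)}$. The probability that $x_j$ is a given bin is at most $w/m'$, and hence at most $2w$ times the mass of that bin. Lemmas 4.7 and 4.8 show that $A_k$ is compressible. □

### 4.5 The algorithm is correct and subquadratic

*Proof of Theorem 1.* Choose a common constant $e$ for all the matrices passed to Sieve. Every threshold is at least $1/n$, so the numerical requirements of Sieve hold if $\delta$ is small. On data that are not tame, the procedures of Section 4.3 still run within their time bounds, and the exact factorizations remain exact. Sieve therefore never misses an entry that reaches its threshold.

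*Correctness.* For $k>k_0$, apply the first claim of Lemma 4.1 to both axes. This gives $A_k\le M_k\le A_k+8/\log k$. For large $k_0$, every proxy is therefore within $\varepsilon_1$ of the MIC.

If $k>k_0$ and $A_k(a,b)\ge\varepsilon_1$, let $q$ be the joint distribution of $a_{m'}$ and $b_m$. Jensen's inequality gives

$$m\,\Gamma_k(a,b)=\sum_{x,y}\frac{q_{xy}^2}{q_{x\cdot}q_{\cdot y}}\ge2^{I(a_{m'};b_m)}\ge m^{\varepsilon_1}.$$

So Step 1 collects the pair. Together with Step 3, this shows that every uncollected pair has proxy below $\tau+\varepsilon_1$. Every returned pair has proxy at least $\tau$, and at least that of any collected pair left out. The output is thus a $3\varepsilon_1$-top list.

*Running time.* Suppose the data are tame. In Step 1, all but $O(p^{2-\gamma})$ entries of $\Gamma_k$ are at most $C_0^2/m$, because $mm'\le K$ and $\operatorname{tr}(P_{a,m'}P_{b,m})=\|P_{a,m'}P_{b,m}\|_2^2$. For large $k_0$,

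$$\frac{C_0^2/m}{\sigma_k}=C_0^2m^{-\varepsilon_1}\le(2m)^{-\varepsilon_1/2}\le(\sigma_k/2)^\kappa .$$

Proposition 3.2 therefore applies with lower threshold $C_0^2/m$.

For Step 2, order all pairs by proxy, breaking ties in a fixed way. The $N$-th best member of a random subset of size $S$ has expected position $N(\binom p2+1)/(S+1)$. So the expected number of pairs with proxy above $\tau$ is at most $p^{2-\gamma/2}$.

In Step 3, with $\sigma=\tau+\varepsilon_1$, the inequality $\ln(2/\sigma)\le1/\sigma$ gives

$$\tau/\sigma\le\exp(-\varepsilon_1/\sigma)\le(\sigma/2)^{\varepsilon_1}\le(\sigma/2)^\kappa.$$

Proposition 3.2 applies again.

There are at most $n$ calls to Sieve, and a proxy costs $n^{O(1)}$. The total expected time is

$$n^{O(1)}\big(p^{2-\delta_0}\log^2p+p^{2-\gamma/2+\delta_0}\big).$$

Since $\delta_0\le\gamma/200$ and $n\le p^\delta$, this is $O(p^{2-\delta})$ for small $\delta$. Data that are not tame cost at most $p^2n^{O(1)}$ and occur with probability at most $1/p$, by Proposition 4.4.

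*The other scores.* For $\mathrm{MIC}-\rho^2$, keep Step 1 and elsewhere replace $A_k$ by $(1+A_k-\rho^2)/2$. For $k\le k_0$ this is compressible by Lemma 4.8. An uncollected pair has $A_k<\varepsilon_1\le A_2+\varepsilon_1$ for all $k>k_0$, so its new proxy is below $\tau+3\varepsilon_1/2$. The new proxy is within $\varepsilon_1/2$ of $(1+\mathrm{MIC}-\rho^2)/2$. Undoing the scaling gives a $5\varepsilon_1$-top list.

For $\hat R^2$ and $\hat\xi$, run Steps 2–4 with the score matrix itself. Now $e$ and the exponent of $n$ do not depend on $\varepsilon$, so $\delta$ can be taken proportional to $\varepsilon$. □

## 5 Conditional limits on the search

### 5.1 Preliminaries

We use the randomized *Orthogonal Vectors Conjecture* (OVC). It states that for every $\delta>0$ there is $c$ for which the following problem has no bounded-error algorithm running in time $O(p^{2-\delta})$. Given two lists of $p/2$ subsets of a universe of size $c\log p$, decide whether a set $a$ in the first is disjoint from a set $b$ in the second. The randomized Strong Exponential Time Hypothesis implies OVC [20].

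Rubinstein [15, Theorem 3.1] gives an efficient protocol for disjointness on a universe of size $m$, for any $2\le T\le m$:

- Merlin sends $O(m\log T/T)$ bits to Alice, who holds $a$.
- Alice and Bob share $O(\log m)$ random bits.
- Bob, who holds $b$, sends $O(T\log T)$ bits to Alice.

For disjoint sets, some message from Merlin makes Alice always accept. For intersecting sets, she accepts with probability at most $1/2$ whatever he sends.

Given $\delta$, take $c$ from OVC for $\delta/3$. Choose a constant $T$ so that Merlin has at most $p^{\delta/2}$ messages. Repeat the rest of the protocol $u$ times, for a constant $u$ chosen below. Bob's alphabet $\Sigma$ then has size $2^{\Theta(u)}$, and the random string $r$ has $(\log p)^{O(1)}$ values.

Fix Merlin's message. Write $v_b(r)$ for Bob's message and $S_a(r)\subseteq\Sigma$ for the messages Alice accepts. Then

$$\Pr[v_b(r)\in S_a(r)]\le2^{-u}\ \text{ if }a\cap b\ne\emptyset,\qquad \Pr[v_b(r)=v_{b'}(r)]\le2^{-u}\ \text{ if }b\ne b'.\tag{4}$$

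For the second bound, give Alice a singleton contained in exactly one of $b,b'$, and let Merlin send the correct message for the other. Bob's message does not depend on either choice.

We remove duplicate sets. Below we build one variable per set, and add independent variables to keep the total at $p$. We may assume there are at most $p$ disjoint pairs, since otherwise testing $O(p)$ random pairs finds one with probability at least $2/3$.

A uniform symbol in $\{0,\dots,J-1\}$ is *encoded* by adding an independent uniform number from $[0,1]$ and dividing by $J$. Encoding preserves mutual information. In both constructions, each data entry takes time $(\log p)^{O(1)}$ to generate.

It suffices to recover a disjoint pair with constant probability, in time $O(p^{2-\delta})$, when Merlin's message is correct. Trying every message, and checking each answer directly, then contradicts OVC. An algorithm with an expected time bound is stopped after ten times that bound.

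### 5.2 Small mutual information in the background does not suffice

**Theorem 2.** *Assume OVC. For all $\alpha\in(0,1)$, $\varepsilon\in(0,1/2)$ and $\delta>0$ there is $C$ for which no algorithm does the following in expected time $O(p^{2-\delta})$. It receives $n=\lceil(\log p)^{2/(1-\alpha)}\rceil$ independent samples from a distribution in which every pair has copula density at most $C$, and all but $p$ pairs have mutual information at most $\varepsilon$. With probability at least $2/3$, it returns a pair whose MIC is within $1/2-\varepsilon$ of the largest.*

*Proof.* Let $q$ be the least prime with $q\ge|\Sigma|^{2/\varepsilon}$. For each sample, draw $r$ and independent uniform points $z_v\in\mathbb F_q^2$ for $v\in\Sigma$.

Let $Y_b$ encode the point $z_{v_b(r)}$. Let $X_a$ encode a tuple of non-vertical lines, one for each $v\in\Sigma$. Each line has a fresh uniform slope. It passes through $z_v$ if $v\in S_a(r)$, and otherwise has a fresh uniform intercept.

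Every symbol is uniform given $r$, so conditioning on $r$ can only increase pairwise mutual information. All copula densities are at most $C=q^{2|\Sigma|}$.

By (4), the pairs $(Y_b,Y_{b'})$, and the pairs $(X_a,Y_b)$ with $a\cap b\ne\emptyset$, have mutual information at most $2^{-u}\cdot2\log q$.

Next consider two lines with independent uniform slopes through a common uniform point. Their intercepts are independent when the slopes differ, and equal when the slopes agree. Their mutual information is thus $(\log q)/q$. Given $r$, different values of $v$ contribute independently, so

$$I(X_a;X_{a'})\le|\Sigma|(\log q)/q.$$

Both bounds tend to zero as $u\to\infty$. Fix $u$ so that they are at most $\varepsilon/4$. The distribution then satisfies the hypotheses.

Suppose Merlin's message is correct for a disjoint pair $(a,b)$. The point of $Y_b$ always lies on one of the $|\Sigma|$ lines of $X_a$. The grid given by the symbols has constant size, and its normalized mutual information is at least

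$$\frac{2\log q-\log(q|\Sigma|)}{2\log q}\ge\frac12-\frac\varepsilon4 .$$

Finally we pass to the sample. Unions of cells of grids with fewer than $B$ cells cut out at most $2^{O(B\log n)}$ subsets of any $n$ points. By the Vapnik–Chervonenkis inequality [21, Theorem 12.5], the chance that some such grid has total variation error above $\Delta$ is at most $2^{O(B\log n)}\exp(-n\Delta^2/32)$.

Take $\Delta=n^{-(1-\alpha)/4}$ and a union bound over pairs. With probability $1-o(1)$, all grid entropies are then accurate to $\Delta\log B+h(\Delta)=o(1)$. The returned pair has MIC at least $3\varepsilon/4-o(1)$, while every pair not arising from disjoint sets $a,b$ has MIC at most $\varepsilon/4+o(1)$. So the algorithm finds a disjoint pair. □

### 5.3 Small $R^2$ in the background does not suffice

**Theorem 3.** *Assume OVC, and fix $\varepsilon\in(0,1/2)$ and $\delta>0$. Consider distributions on $\mathbb R^p$ with the following properties.*

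1. *Some pair satisfies $Y=f(X)+E$ with $R^2\ge1-\varepsilon$. Here $X$ is uniform on $[0,1]$, $E$ is independent uniform noise, and $f$ is a step function with $(\log p)^{O(1)}$ steps, the exponent depending on $\varepsilon$ and $\delta$.*
2. *All but $p$ pairs have correlation ratio at most $\varepsilon$ in both directions.*

*No algorithm with access to independent samples can, for every such distribution, find a pair with correlation ratio above $\varepsilon$ with probability at least $2/3$ in expected time $O(p^{2-\delta})$.*

*Proof.* Choose $u$ with $2^{-u}\le\varepsilon$, and an integer $q\ge\varepsilon^{-1/2}$. Draw $r$ and independent uniform digits $z_v\in\{0,\dots,q-1\}$. Let $Y_b$ encode $z_{v_b(r)}$. Let $X_a$ encode the tuple $(W_a,r,(z_{a,v})_{v\in\Sigma})$ in lexicographic order. Here $W_a$ is a fresh uniform digit, and $z_{a,v}$ equals $z_v$ if $v\in S_a(r)$ and is a fresh uniform digit otherwise.

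The leading digit of $X_a$ is independent of everything else. No other variable can therefore explain more than a fraction $q^{-2}\le\varepsilon$ of its variance.

Now predict $Y_b$ from $r$ together with either some $Y_{b'}$ or some $X_a$ with $a\cap b\neq\emptyset$. The variable $Y_b$ is uniform given $r$. By (4), its conditional mean is $1/2$ outside a set of strings $r$ of probability at most $2^{-u}$. These correlation ratios are thus at most $\varepsilon$ as well.

If Merlin's message is correct for a disjoint pair $(a,b)$, then $z_{v_b(r)}$ is a step function of $X_a$ with $(\log p)^{O(1)}$ steps. So $Y_b$ has the required form, with $R^2=1-q^{-2}$. Any valid answer identifies a disjoint pair. □
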